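# How much does a stochastic approximation iterate know about a rapidly switching Markov regime

Claude

*Autonomous unpublished manuscript*

**Abstract** A stochastic approximation algorithm with a small constant step size $\mu$ averages out a rapidly switching Markov chain. This does not show that the regime cannot be read off the iterate, because averaging theorems ignore its low-order digits. We determine what an arbitrary measurable estimator can extract from one steady-state iterate. The update is smooth, the mean dynamics are globally exponentially stable, and the noise is bounded and i.i.d., possibly discrete or absent. The transition matrix is $P+\varepsilon Q$, with $P$ irreducible and aperiodic and $\mu\le\varepsilon$. Call such a matrix linked if its product with its transpose is irreducible. The mutual information between iterate and regime is $O(\mu)$ if $P$ is linked. Its worst-case order is exactly $\mu/\varepsilon$ if only $P+\varepsilon Q$ is linked, and otherwise it need not tend to zero. When $P+\varepsilon Q$ is linked and the limit covariance is nonsingular, the posterior of the regime is a polynomial in the iterate to every order in $\mu$, whether or not the stationary law has a density. We then obtain the leading term of the information, uniformly over all time lags. Iterate averaging and Bernoulli convolutions are also treated.

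**Keywords** Stochastic approximation · Regime switching · Two-time scale · Mutual information · Iterate averaging

**Mathematics Subject Classification (2020)** 62L20 · 60J10 · 94A17 · 37H15

## 1 Introduction

### 1.1 Motivation

Yin, Ion and Krishnamurthy [17] studied the algorithm
$$x_{n+1}=x_n+\mu f(x_n,\xi_n,\theta_n), \tag{1.1}$$
in which $\xi_n$ is noise and $\theta_n$ is a finite Markov chain that moves much faster than the iterates. In the limit the chain enters the mean dynamics only through its stationary distribution. They read this as a fundamental limit on channel estimation: a least mean squares (LMS) filter cannot recover the path of a fast fading channel.

Such a limit is a statement about all estimators, and it does not follow from weak convergence. Consider the noiseless filter
$$x_{n+1}=x_n+\mu(a_{\theta_n}-x_n). \tag{1.2}$$
If $x_0=0$, the levels $a_i$ are distinct rationals and $\mu$ is transcendental, then $x_n$ determines all of $\theta_0,\dots,\theta_{n-1}$. In steady state the past is infinite, but the law of $x_n$ is a self-similar type of measure whose fine structure is poorly understood. Could the regime still be written in the digits of the iterate?

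We answer this question in steady state, under smoothness and stability assumptions and for i.i.d. noise. The answer depends on a combinatorial property of the chain, which we call being *linked*.

- Without it, the limit suggested in [17] can fail. For one irreducible aperiodic chain with three states, thresholding $x_n$ detects one of the regimes with error probability $O(\mu)$.
- With it, the mutual information $I(x_n;\theta_n)$ is $O(\mu/\varepsilon)$, and this order is attained. The standing condition $\mu\ll\varepsilon$ of [17] is therefore exactly the right one in the worst case.
- If, in addition, the limit covariance $\Sigma_0$ is nonsingular, the digits hide nothing at any polynomial order. To leading order the Bayes estimator is affine, and
$$I(x_n;\theta_n)=\tfrac{\mu}{2}\operatorname{tr}(\Sigma_0^{-1}C)+O(\mu^{3/2})$$
for an explicit matrix $C$.

### 1.2 Perspective

*Distributional approximation versus information.* Diffusion limits for (1.1) are classical [11]. There are expansions of stationary moments [4], and recent steady-state approximations that allow Markovian noise [15,19]. These results control averages of regular test functions. Mutual information is only lower semicontinuous under weak convergence, so they cannot bound it from above. Still et al. [14] relate the memory and the predictive power of a driven Markov system to dissipation. Kobayashi and Dechant [10] bound the Fisher information acquired by a diffusion model of stochastic gradient descent. We work with the recursion itself and add no smoothing noise.

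*Context.* Our starting point is that the information stored per step is at most the rate of volume contraction. For random maps this principle is due, in various forms, to Ledrappier [12], Baxendale [1] and Crauel [3]. Regularization followed by a semicontinuity argument already appears in [12]. Feng and Hu [6] and Brown and Rodriguez Hertz [2] give exact formulas for this entropy in terms of dimensions of the stationary measure, but those dimensions are generally unknown.

We instead keep the remainder in the inequality. It shows that any approximate solution of the stationary equation gives the correct posterior, even if it is far from the stationary law in total variation. We construct approximate solutions by a two-time-scale expansion in the manner of [18]. To our knowledge, the resulting description of the posterior is new even for (1.2). One by-product improves the asymptotic dimension bound of [9] for Bernoulli convolutions.

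### 1.3 Outline

Section 2 gives the assumptions and constructs the steady state. Section 3 proves the entropy inequality and the worst-case bounds. Section 4 finds the posterior and the information at every lag. Section 5 treats iterate averaging. Section 6 specializes to LMS and closes with further remarks.

## 2 Problem formulation and steady state

A prime denotes transposition and logarithms are natural. The constants $K,c>0$ may change from line to line, but never depend on $\mu$, $\varepsilon$ or time. All statements are for sufficiently small $\mu$, and we put $h=\sqrt\mu$.

### 2.1 Markov chain $\theta_n$

**(A1)** The chain has state space $\mathcal M=\{1,\dots,m_0\}$ and transition matrix $P^\varepsilon=P+\varepsilon Q$. Here $P$ is an irreducible aperiodic transition matrix, $Q$ is a generator (possibly zero), and $\mu\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ fixed and sufficiently small.

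Let $\nu=\nu^\varepsilon$ be the stationary distribution, and let $R_{ji}=\nu_iP^\varepsilon_{ij}/\nu_j$ be the reversed transition matrix. The entries of $\nu$ are bounded below, and $\nu^\varepsilon=\nu^0+O(\varepsilon)$. For some $\lambda<1$, both $(P^\varepsilon)^n$ and $R^n$ are within $K\lambda^n$ of their limit. A function $a$ on $\mathcal M$ is *centered* if $\nu a=0$. On centered functions, $\mathrm{Id}-R$ has a bounded inverse.

The set of positive entries of $P^\varepsilon$ does not depend on $\varepsilon\in(0,\varepsilon_0]$. It contains that of $P$, and each such entry is at least $c\varepsilon$.

**Definition 1** Join two states if both can be reached in one step from a common state. A transition matrix is *linked* if the resulting graph is connected.

For $P$, this means that $P'P$ is irreducible. It is the indecomposability condition of [16] for the pair $(\theta_0,\theta_1)$. It holds if $P$ is reversible or has a positive diagonal. The diagonal is automatically positive if $Q$ has no zero row.

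### 2.2 Stochastic approximation algorithm

Write $Z_n=(\xi_n,\theta_n)$ and $z=(\xi,i)$. Put $\hat f(x,i)=Ef(x,\xi_0,i)$ and $\bar f^\varepsilon=\sum_i\nu^\varepsilon_i\hat f(\cdot,i)$.

**(A2)** The $\xi_n$ are i.i.d. random vectors with law $\kappa$, independent of the chain. The measurable function $f$ is $C^\infty$ in $x\in\mathbb R^d$. The value $f(0,z)$ and each $x$-derivative of positive order are uniformly bounded.

**(A3)** There are a root $x^0$ of $\bar f^0$, a number $\lambda_0>0$ and a $C^2$ function $V$ with bounded Hessian such that
$$V(0)=0,\qquad V(y)\ge c|y|^2,\qquad V_y(y)'\bar f^0(x^0+y)\le-\lambda_0V(y).$$

Letting $y\to0$ shows that $\bar f^0_x(x^0)$ is stable. Hence $\bar f^\varepsilon$ has a root $x_*=x^0+O(\varepsilon)$. The function $\bar f^\varepsilon(x_*+y)-\bar f^0(x^0+y)$ vanishes at $0$ and has derivative uniformly $O(\varepsilon)$. So (A3) also holds for $\bar f=\bar f^\varepsilon$ and $x_*$, with a smaller $\lambda_0$. With $A=\bar f_x(x_*)$ and $V_0=V_{yy}(0)>0$, we get
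$$y'V_0Ay\le-c|y|^2. \tag{2.1}$$
The regimes need not have a common root.

Put $f_*(z)=f(x_*,z)$ and $b_i=\hat f(x_*,i)$, so that $b$ is centered. Define
$$\chi=\sum_{n\ge1}R^nb,\qquad C=\sum_i\nu_i\chi_i\chi_i',\qquad D_n=f_*(Z_n)+\chi_{\theta_n}-\chi_{\theta_{n+1}}.$$
Then $\chi=R(\chi+b)$, so $E[D_n\mid\theta_{n+1}]=0$ for the stationary chain. The matrix
$$\Sigma=ED_0D_0'=E(f_*+\chi)(f_*+\chi)'-C=Ef_*f_*'+\sum_i\nu_i(b_i\chi_i'+\chi_ib_i') \tag{2.2}$$
is the long-run covariance of $f_*(Z_n)$. In these expectations, $f_*$ and $\chi$ are evaluated at $Z_0$ and $\theta_0$. Let $\Sigma_0$ solve
$$A\Sigma_0+\Sigma_0A'+\Sigma=0. \tag{2.3}$$

### 2.3 Moment bounds and uniqueness

Put $u_n=(x_n-x_*)/h$. We write $Y=O_*(h^k)$ if, for every $r<\infty$, $\|Y\|_{L^r}\le K_rh^k$ for all sufficiently small $\mu$. Such bounds are preserved by conditioning and may be multiplied.

**Lemma 1** *Under (A1)–(A3), the chain $(u_n,\theta_n)$ has a unique stationary law $\pi$. For each $k\ge1$, all sufficiently small $\mu$ and any initial law,*
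$$E|u_n|^{2k}\le K_k(1-c\mu)^nE|u_0|^{2k}+K_k. \tag{2.4}$$
*Under $\pi$, we have $u_0=O_*(1)$, $E[u_0\mid\theta_0]=O(h)$ and $Eu_0u_0'=\Sigma_0+O(h)$.*

*Proof* We use a perturbed Liapunov function [11]. Let $y=x-x_*$, $U=V(y)+\mu$ and $W=U^k$, and define
$$\psi(x,\cdot)=\sum_{l\ge0}(P^\varepsilon)^l\big(\hat f(x,\cdot)-\bar f(x)\big),\qquad W_1=\mu W_y'\psi .$$
One step moves $y$ by at most $K\mu(1+|y|)\le Kh\sqrt U$. Also
$$|W_1|\le KhU^k,\qquad |W_{yy}|\le KU^{k-1},\qquad |\nabla W_1|\le K\mu U^{k-1}(1+|y|).$$
Since $\psi-P^\varepsilon\psi=\hat f-\bar f$, the conditional mean increment of $W+W_1$ is at most
$$\mu W_y'\bar f+K\mu^2U^{k-1}(1+U)\le-c\mu U^k+K\mu^{k+1}.$$
This proves (2.4). The chain is Feller, so a stationary law exists. Applying (2.4) from deterministic initial points to truncated moments shows that $E|u_0|^{2k}\le K_k$ under every stationary law.

Suppose there were two stationary laws. Drive two copies $x_n,\tilde x_n$ by the same $Z_n$, and take a Cesàro limit of their joint laws. This gives a stationary coupling that charges $\{x\ne\tilde x\}$. The update maps are injective, so this set and its complement are both absorbing. By conditioning, we may assume that $x_n\neq\tilde x_n$ for all $n$.

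Let $\ell_n$ be the logarithm of the $V_0$-norm of $x_n-\tilde x_n$, and let $\Delta_n$ be its direction, normalized in that norm. Then
$$\ell_{n+1}-\ell_n=\mu\Delta_n'V_0f_x(x_*,Z_n)\Delta_n+O\big(\mu^2+\mu|x_n-x_*|+\mu|\tilde x_n-x_*|\big).$$
Replace $\Delta_n$ by $\Delta_{n-L}=\Delta_n+O(L\mu)$ and condition on the past at time $n-L$. By (2.1), the mean increment is at most $\mu(-c+K\lambda^L+KL\mu+Kh)$. This is negative for large fixed $L$ and small $\mu$. But bounded increments of a stationary real sequence have mean zero, as truncation shows. This proves uniqueness.

Finally, under $\pi$ the variable $\tilde u_n=u_n-h\chi_{\theta_n}$ satisfies
$$\tilde u_1=\tilde u_0+hD_0+h^2f_x(x_*,Z_0)u_0+O_*(h^3). \tag{2.5}$$
Let $m_i=E[\tilde u_0\mid\theta_0=i]$. Conditioning (2.5) on $\theta_1$ gives $m=Rm+O(h^2)$, so $m_i=\bar m+O(h^2)$ with $\bar m=\nu m$. Taking expectations in (2.5) then gives $A\bar m=O(h)$.

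In the same way, $E[u_0u_0'\mid\theta_0]=\Xi+O(h)$ with $\Xi=Eu_0u_0'$. Moreover $ED_0\tilde u_0'=ED_0m_{\theta_0}'=O(h^2)$. Equating the second moments of $\tilde u_0$ and $\tilde u_1$ gives $A\Xi+\Xi A'+\Sigma=O(h)$, so $\Xi=\Sigma_0+O(h)$. □

From now on the process is stationary and indexed by $\mathbb Z$.

## 3 Information bounds

### 3.1 An entropy inequality

Define
$$J=I(x_1;Z_0\mid\theta_1),\qquad \Lambda=-E\log\det\big(\mathrm{Id}+\mu f_x(x_0,Z_0)\big).$$
By Lemma 1, $\Lambda=\mu|\operatorname{tr}A|+O(\mu^2)$.

The scaled update $T_zu=u+hf(x_*+hu,z)$ is a diffeomorphism. For a density $g$, let $T_zg$ be the density of its image. Fix a nondegenerate centered Gaussian density $\gamma$. A *trial density* is a family $p=(p_i)$ of continuous functions with $\gamma/2\le p_i\le2\gamma$. Put
$$s_i=\int T_{(\xi,i)}p_i\,\kappa(d\xi),\qquad t_j=\sum_iR_{ji}s_i,\qquad \ell(u,j)=\log\frac{t_j(u)}{p_j(u)}.$$
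The function $\ell$ is continuous, and $|\ell|\le K(1+|u|^2)$. It measures how far $p$ is from being stationary.

If $u_0$ had conditional densities $p_i$, Bayes' rule would give $Z_0$ the posterior
$$q(d\xi,i\mid u,j)=R_{ji}\,\kappa(d\xi)\,\frac{T_{(\xi,i)}p_i(u)}{t_j(u)}$$
given $(u_1,\theta_1)=(u,j)$. We compare this with the true posterior through the relative entropy
$$\mathcal R=E\,\mathrm{KL}\big(\mathrm{Law}(Z_0\mid u_1,\theta_1)\,\big\|\,q(\cdot\mid u_1,\theta_1)\big).$$

**Lemma 2** *Under (A1)–(A3), every trial density satisfies*
$$0\le\mathcal R\le E\ell(u_0,\theta_0),\qquad J=\Lambda+\mathcal R-E\ell(u_0,\theta_0). \tag{3.1}$$
*In particular, $J\le\Lambda$.*

*Proof* For a law $\omega$ of $(u_0,\theta_0)$, let $\omega^+$ be the resulting law of $(u_1,\theta_1,Z_0)$, and let $\omega^*$ be that of $(u_1,\theta_1)$. Put $\mathcal R(\omega)=\mathrm{KL}(\omega^+\|\omega^*\otimes q)$, so that $\mathcal R=\mathcal R(\pi)$. Both arguments of this relative entropy are affine and weakly continuous in $\omega$. Hence $\mathcal R(\cdot)$ is convex and weakly lower semicontinuous; see [5] for these properties of KL and for the chain rule.

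Let $\omega_0$ be the probability measure proportional to $\nu_ip_i(u)\,du$, and let $\omega_{n+1}=\omega_n^*$. Then $\omega_0^+=\omega_1\otimes q$ and $d\omega_1/d\omega_0=e^\ell$. The map $(u_0,\theta_0,\xi_0,\theta_1)\mapsto(u_1,\theta_1,Z_0)$ is a bijection. The chain rule therefore gives
$$\mathrm{KL}(\omega_n\|\omega_0)=\mathrm{KL}(\omega_n^+\|\omega_0^+)=\mathrm{KL}(\omega_{n+1}\|\omega_0)-\int\ell\,d\omega_{n+1}+\mathcal R(\omega_n).$$
By induction all terms are finite. Summing, we obtain
$$\sum_{n=0}^{L-1}\mathcal R(\omega_n)\le\sum_{n=1}^{L}\int\ell\,d\omega_n .$$
By Lemma 1, the Cesàro means of $\omega_n$ converge weakly to $\pi$ and have bounded fourth moments. Divide by $L$ and use convexity and lower semicontinuity. This gives $\mathcal R\le\int\ell\,d\pi$.

The law of $Z_0$ given $\theta_1=j$ is $R_{ji}\kappa(d\xi)$, so
$$J=\mathcal R+E\log\frac{T_{Z_0}p_{\theta_0}(u_1)}{t_{\theta_1}(u_1)}.$$
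The numerator equals $p_{\theta_0}(u_0)/\det(\mathrm{Id}+\mu f_x(x_0,Z_0))$. Stationarity now gives the identity in (3.1). □

### 3.2 Three orders of magnitude

**Theorem 1** *Assume (A1)–(A3).*

(i) *For every $k\ge1$, $I(x_0;Z_{-k},\dots,Z_{-1}\mid\theta_0)=kJ\le k\Lambda$.*

(ii) *If $P$ is linked, then $I(x_0;\theta_0)\le K\mu$. If $P^\varepsilon$ is linked, then $I(x_0;\theta_0)\le K\mu/\varepsilon$.*

(iii) *If $P$ is not linked, there are fixed levels $a_i\in\mathbb R$ for which (1.2) satisfies $I(x_0;\theta_0)\ge c\mu/\varepsilon$. If $P^\varepsilon$ is not linked, there are fixed levels for which $I(x_0;\theta_0)\ge c$. In that case a threshold test on $x_0$ recovers a nonconstant function of $\theta_0$ with error probability $O(\mu)$.*

*Proof* (i) Given $(Z_{-l},\dots,Z_{-1},\theta_0)$, the variables $x_0$ and $x_{-l}$ determine each other. Given $\theta_{-l}$, this conditioning vector is independent of $(x_{-l},Z_{-l-1})$. Hence each term in the chain rule equals $I(x_{-l};Z_{-l-1}\mid\theta_{-l})=J$.

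(ii) Define the bounded functions
$$w_j(u)=\mathbb P(\theta_1=j\mid u_1=u)/\nu_j,\qquad w^-_i(u)=\mathbb P(\theta_0=i\mid u_1=u)/\nu_i .$$
Given $\theta_0$, the variables $u_1$ and $\theta_1$ are independent. So, relative to the law of $u_1$, the triple $(u_1,\theta_0,\theta_1)$ has density $\nu_iP^\varepsilon_{ij}w^-_i$. Its relative entropy with respect to $\nu_iP^\varepsilon_{ij}w_j$ is $I(u_1;\theta_0\mid\theta_1)\le J$. Relative entropy dominates the squared Hellinger distance, so
$$\sum_{i,j}\nu_iP^\varepsilon_{ij}\,E\Big(\sqrt{w^-_i}-\sqrt{w_j}\Big)^2\le K\mu .$$
If $j$ and $k$ have a common predecessor under $P$, it follows that $E(w_j-w_k)^2\le K\mu$. If they have one under $P^\varepsilon$, the bound is $K\mu/\varepsilon$. Connectivity and $\sum_j\nu_jw_j=1$ give the same bounds for $E(w_j-1)^2$. Finally,
$$I(x_1;\theta_1)=\sum_j\nu_jEw_j\log w_j\le\sum_j\nu_jE(w_j-1)^2 .$$

(iii) Let $\phi$ be the indicator of a connected component in Definition 1 for $P$, and take $a=P\phi-\phi$. Put $\phi_n=\phi(\theta_n)$ and $\zeta_n=(P\phi)(\theta_n)-\phi_{n+1}$. The variable $\zeta_n$ vanishes on every transition allowed by $P$, so $E|\zeta_n|\le K\varepsilon$. Since $a_{\theta_n}=\phi_{n+1}-\phi_n+\zeta_n$, summation by parts gives
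$$x_0/\mu=\phi_0+Y,\qquad Y=\sum_{k\ge1}(1-\mu)^{k-1}(\zeta_{-k}-\mu\phi_{-k}).$$
For $k\ge0$, we have $|\mathrm{Cov}(\zeta_0,\zeta_k)|+|\mathrm{Cov}(\zeta_0,\phi_k)|\le K\varepsilon\lambda^k$. Thus $\operatorname{Var}Y\le K\varepsilon/\mu$ and $|\mathrm{Cov}(Y,\phi_0)|\le K\varepsilon$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$I(x_0;\theta_0)\ge2\operatorname{Var}E[\phi_0\mid x_0]\ge\frac{2\,\mathrm{Cov}(x_0,\phi_0)^2}{\operatorname{Var}x_0}\ge c\mu/\varepsilon .$$
If $P^\varepsilon$ is not linked, use one of its components instead. Then $\zeta_n\equiv0$ and $\operatorname{Var}Y\le K\mu$. The same inequalities give $I(x_0;\theta_0)\ge c$, and Chebyshev's inequality gives the threshold test. □

*Remark 1* Let $P$ allow exactly the transitions $1\to1$, $1\to2$, $2\to3$ and $3\to1$, and take $a=(0,1,-1)$. For $Q=0$, the iterate detects the event $\theta_n=3$ with error probability $O(\mu)$. If $Q$ adds the transition $1\to3$, the information has exact order $\mu/\varepsilon$.

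## 4 Asymptotic expansion of the posterior

We add one assumption.

**(A4)** $P^\varepsilon$ is linked for $\varepsilon>0$, and $\Sigma_0$ is positive definite at $\varepsilon=0$.

By continuity, $\Sigma_0$ is uniformly positive definite. In this section $\gamma$ is the $N(0,\Sigma_0)$ density, and $\mathcal V$ is the space of polynomials multiplied by $\gamma$. The polynomials below may depend on $\varepsilon$, but not on $\mu$. Their degrees and coefficients are bounded uniformly in $\varepsilon$.

**Theorem 2** *Assume (A1)–(A4). There are polynomials $H_{k,i}$, with $H_{1,i}(u)=\chi_i'\Sigma_0^{-1}u$, such that for every $N$,*
$$\mathbb P(\theta_0=i\mid x_0)=\nu_i\Big[1+\sum_{k=1}^Nh^kH_{k,i}(u_0)\Big]+O_*(h^{N+1}). \tag{4.1}$$
*Moreover, $0\le\Lambda-J\le K_N\mu^N$ for every $N$.*

The proof occupies the next two subsections.

### 4.1 A trial density of arbitrary order

**Lemma 3** *Assume (A1)–(A4). There are $g^{(k)}\in\mathcal V^{m_0}$, with $g_i^{(0)}=\gamma$ and $g^{(1)}_i=\gamma(\chi_i'\Sigma_0^{-1}u+\psi_1(u))$ for a polynomial $\psi_1$, with the following property. For each $M\ge2$ there are $\alpha>0$ and a trial density $p$ such that, on $B=\{|u|\le h^{-\alpha}\}$,*
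$$p=\sum_{k=0}^Mh^kg^{(k)},\qquad |t_j-p_j|\le h^M\gamma,\qquad \gamma/2\le s_i,t_j\le2\gamma, \tag{4.2}$$
$$\frac{T_zp_i}{t_j}=1+h\big(f_*(z)+\chi_i-\chi_j\big)'\Sigma_0^{-1}u+O\big(h^2(1+|u|)^K\big). \tag{4.3}$$
*For this $p$, we have $\mathcal R\le Kh^M$ and $\Lambda-J\le Kh^M$.*

*Proof* **Step 1: expansion of one update.** Write $T_z^{-1}u=u-hF$, where $F=F(h^2,hu,z)$ solves $F=f(x_*+hu-h^2F,z)$. For $h|u|\le1$, the function $F$ has uniformly bounded derivatives of each order in its first two arguments. The Jacobian of $T_z^{-1}$ is a smooth function of $(h,hu)$, and so is
$$\gamma(u-hF)/\gamma(u)=\exp\big(F'\Sigma_0^{-1}hu-\tfrac12h^2F'\Sigma_0^{-1}F\big).$$
Taylor's formula in $h$, at fixed $u$ and $\varepsilon$, therefore gives for $g\in\mathcal V$ and $h|u|\le1$
$$T_zg=g+\sum_{k=1}^Mh^kT_{z,k}g+O\big(h^{M+1}(1+|u|)^K\gamma\big), \tag{4.4}$$
where each $T_{z,k}$ maps $\mathcal V$ linearly into itself.

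To identify these operators, expand both sides of $\int\phi\,T_zg=\int\phi(T_zu)g(u)\,du$ for $\phi\in C_c^\infty$. This yields
$$T_{z,1}g=-f_*'\nabla g,\qquad T_{z,2}g=-\operatorname{div}\big(f_x(x_*,z)u\,g\big)+\tfrac12f_*'(\nabla^2g)f_* .$$
It also shows that every $T_{z,k}g$ is a sum of derivatives of elements of $\mathcal V$, and so has integral zero.

**Step 2: formal solution.** For $g\in\mathcal V^{m_0}$, put $(L_kg)_i=\int T_{(\xi,i),k}g_i\,\kappa(d\xi)$. Matching powers of $h$ in $t=p$ gives
$$(\mathrm{Id}-R)g^{(k)}=R\sum_{l=1}^kL_lg^{(k-l)},\qquad k\ge0. \tag{$E_k$}$$
For $\phi\in\mathcal V$, the pair $g^{(0)}_i=\phi$, $g^{(1)}_i=-\chi_i'\nabla\phi$ solves $(E_0)$ and $(E_1)$. By (2.2), the $\nu$-average of the right side of $(E_2)$ is then
$$\mathcal A\phi=-\operatorname{div}(Au\,\phi)+\tfrac12\operatorname{tr}(\Sigma\nabla^2\phi).$$
By (2.3), $\mathcal A\gamma=0$. We start with $\phi=\gamma$, so that $(E_2)$ is solvable.

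For a polynomial $\psi$,
$$\mathcal A(\gamma\psi)=\gamma\big[(\Sigma_0A'\Sigma_0^{-1}u)'\nabla\psi+\tfrac12\operatorname{tr}(\Sigma\nabla^2\psi)\big].$$
On polynomials of bounded degree modulo constants, the operator in brackets is block triangular with respect to degree. Its eigenvalues are nonempty sums of eigenvalues of $A$, so it is invertible. The range of $\mathcal A$ consists of functions with integral zero. Hence it contains every element of $\mathcal V$ with integral zero.

Suppose that $k\ge1$ and that $(E_0),\dots,(E_{k+1})$ have been solved. The only obstruction to solving $(E_{k+2})$ is the $\nu$-average $\Omega$ of its right side. By Step 1, $\Omega\in\mathcal V$ has integral zero. Choose $\phi\in\mathcal V$ with $\mathcal A\phi=-\Omega$. Add $\phi$ to each $g^{(k)}_i$, and add $-\chi_i'\nabla\phi$ to $g_i^{(k+1)}$. This preserves the earlier equations and removes the obstruction.

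Each $g^{(k)}$ is modified only finitely often. The inverses used are bounded uniformly in $\varepsilon$. We thus obtain the whole sequence, with $g^{(1)}$ of the stated form.

**Step 3: truncation.** Let $g=\sum_{k\le M}h^kg^{(k)}$ and $p_i=\min\{2\gamma,\max\{\gamma/2,g_i\}\}$. Choose $\alpha\in(0,1)$ so small that the finitely many polynomial bounds involved are at most $h^{-1/2}$ on $2B$. Then $p=g$ on $2B$, and $T_z^{-1}B\subset2B$. Now (4.2) and (4.3) follow from (4.4) and $(E_0),\dots,(E_M)$.

In particular, $|\ell|\le Kh^M$ on $B$. By Lemma 1, $\mathbb P(u_0\notin B)$ is smaller than any power of $h$. Since $|\ell|\le K(1+|u|^2)$, we get $E|\ell|\le Kh^M$. Lemma 2 completes the proof. □

### 4.2 Identification of the posterior

*Proof of Theorem 2* The assertion about $J$ follows from Lemmas 2 and 3. For (4.1), we use $w_j$ and $w_i^-$ from the proof of Theorem 1.

Forget $\xi_0$ in the two laws $\pi^+$ and $\pi\otimes q$. The resulting laws of $(u_1,\theta_0,\theta_1)$ have densities $\nu_iP^\varepsilon_{ij}w^-_i$ and $\nu_iP^\varepsilon_{ij}w_js_i/t_j$. Their relative entropy is at most $\mathcal R$. Therefore
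$$\sum_{i,j}\nu_iP^\varepsilon_{ij}\,E\Big[\frac{s_i}{\gamma}\Big(\sqrt{w^-_i\gamma/s_i}-\sqrt{w_j\gamma/t_j}\Big)^2\Big]\le Kh^M .$$
The positive entries of $P^\varepsilon$ are at least $ch^2$. On $B$, the ratios $s_i/\gamma$ and $t_j/\gamma$ lie in $[1/2,2]$. Since $P^\varepsilon$ is linked, the functions $G_j=w_j\gamma/t_j$ satisfy
$$E\big[(G_j-G_k)^2\mathbf 1_B\big]\le Kh^{M-2}\qquad\text{for all }j,k .$$
Put $\bar t=\sum_j\nu_jt_j$. From $\sum_k\nu_k(t_k/\gamma)G_k=1$ we obtain
$$E\big[(w_j-t_j/\bar t)^2\mathbf 1_B\big]\le Kh^{M-2}.$$
This difference is bounded on $B$, so its $L^r$ norm there is at most $Kh^{(M-2)/r}$ for $r\ge2$.

Define $H_{k,j}$ as the coefficient of $h^k$ in the formal quotient
$$\sum_kh^kg_j^{(k)}\Big/\sum_kh^k\,\nu g^{(k)} .$$
These coefficients are polynomials, and $H_{1,j}=\chi_j'\Sigma_0^{-1}u$. For $M>N$, (4.2) shows that on $B$,
$$t_j/\bar t=1+\sum_{k\le N}h^kH_{k,j}+O\big(h^{N+1}(1+|u|)^K\big).$$
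By Lemma 1, the complement of $B$ contributes less than any power of $h$. Taking $M\ge r(N+1)+2$ proves (4.1). □

*Remark 2* Round $x_0$ to a grid of mesh $\delta\le h$. The polynomial in (4.1) changes by $O_*(\delta)$. So the posterior based on the rounded iterate differs from the exact posterior by $O(\delta+\mu^N)$ in $L^2$, for every $N$. This is the sense in which the digits hide nothing.

The same estimates describe one step backward in time.

**Lemma 4** *Assume (A1)–(A4). For bounded measurable $\phi=\phi(Z_0,\theta_1)$,*
$$E[\phi\mid u_1,\theta_1]=E[\phi\mid\theta_1]+hE[\phi D_0'\mid\theta_1]\,\Sigma_0^{-1}u_1+O_*(h^2),$$
*with constants proportional to $\sup|\phi|$.*

*Proof* By Pinsker's inequality and Lemma 3, the total variation distance between the true posterior and $q$ has second moment $O(h^M)$. This distance is bounded, so its $L^r$ norm is $O(h^2)$ for $r\ge2$ and $M\ge2r$. On $B$, the density of $q$ relative to the prior is (4.3). The complement of $B$ is negligible. □

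### 4.3 Past and future regimes

For $k\in\mathbb Z$, put $k^+=\max(k,0)$ and
$$\chi_i(k)=e^{k^+\mu A}\sum_{l=-\infty}^{k-1}E[b_{\theta_l}\mid\theta_0=i].$$
In particular, $\chi_i(0)=\chi_i$.

**Theorem 3** *Under (A1)–(A4), uniformly in $k\in\mathbb Z$,*
$$\mathbb P(\theta_0=i\mid x_k)=\nu_i\big[1+\chi_i(k)'\Sigma_0^{-1}(x_k-x_*)\big]+O_*(\mu), \tag{4.5}$$
$$I(x_k;\theta_0)=\frac\mu2\sum_i\nu_i\,\chi_i(k)'\Sigma_0^{-1}\chi_i(k)+O(\mu^{3/2}). \tag{4.6}$$

*Proof* Let $a$ be the indicator of $i$ minus $\nu_i$. For $k\le0$, apply (4.1) at time $k$ to the function $(P^\varepsilon)^{|k|}a$. This gives (4.5), because $E[a(\theta_0)\chi_{\theta_k}]=\nu_i\chi_i(k)$.

Now let $k\ge1$. The backward operator $\mathcal P\phi=E[\phi(u_0,\theta_0)\mid u_1,\theta_1]$ is a contraction on every $L^r(\pi)$. By the Markov property, $E[a(\theta_0)\mid u_k,\theta_k]=\mathcal P^ka$. Put $v=\Sigma_0^{-1}(u-h\chi_\theta)$. For $\beta:\mathcal M\to\mathbb R^d$, Lemma 4 and (2.5) give
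$$\mathcal P(\beta'v)=(R\beta)'v+O_*(h|\beta|),\qquad \mathcal Pv=v+\mu\Gamma(\theta)v+O_*(h^3), \tag{4.7}$$
where
$$\Gamma(j)=-\Sigma_0^{-1}E\big[D_0D_0'+f_x(x_*,Z_0)\Sigma_0\mid\theta_1=j\big].$$
By (2.3), $\nu\Gamma=A'$. Solve $(\mathrm{Id}-R)\hat\Gamma=\Gamma-A'$ and put $\hat v=v+\mu\hat\Gamma(\theta)v$. Then $\mathcal P\hat v=e^{\mu A'}\hat v+O_*(h^3)$. Since $\sum_l|e^{l\mu A}|\le K/\mu$, iteration gives
$$\mathcal P^nv=e^{n\mu A'}v+O_*(h)\qquad\text{uniformly in }n .$$
For centered $\beta$, the errors from iterating the first relation in (4.7) are geometrically summable. Also $|(e^{n\mu A}-\mathrm{Id})R^n\beta|\le K\mu|\beta|$. Splitting a general $\beta$ into its constant and centered parts, we obtain
$$\mathcal P^n(\beta'v)=(e^{n\mu A}R^n\beta)'v+O_*(h|\beta|). \tag{4.8}$$

By Lemma 4, $(\mathcal P-R)R^la=h\beta_l'v+O_*(h^2\lambda^l)$, where
$$\beta_l(j)=E[(R^la)(\theta_0)D_0\mid\theta_1=j],\qquad |\beta_l|\le K\lambda^l,\qquad \nu\beta_l=E[a(\theta_0)D_l].$$
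Insert this and (4.8) into $\mathcal P^ka=R^ka+\sum_{l<k}\mathcal P^{k-1-l}(\mathcal P-R)R^la$. Replacing $e^{(k-1-l)\mu A}$ by $e^{k\mu A}$ costs $O((l+1)\mu)$, which is summable against $\lambda^l$. Hence
$$\mathcal P^ka=R^ka+h\Big(e^{k\mu A}\sum_{l=0}^{k-1}R^{k-1-l}\beta_l\Big)'v+O_*(h^2).$$
Conditioning on $u_k$ by means of (4.1) yields
$$E[a(\theta_0)\mid u_k]=h\,E\Big[a(\theta_0)\Big(\chi_{\theta_k}+e^{k\mu A}\sum_{l=0}^{k-1}D_l\Big)\Big]'\Sigma_0^{-1}u_k+O_*(h^2).$$
Here $\sum_{l<k}D_l=\chi_{\theta_0}-\chi_{\theta_k}+\sum_{l<k}f_*(Z_l)$. The two terms containing $\chi_{\theta_k}$ cancel in expectation up to $O(k\mu\lambda^k)=O(\mu)$. What remains is $\nu_i\chi_i(k)$, which proves (4.5).

For (4.6), apply the inequality
$$\big|w\log w-(w-1)-\tfrac12(w-1)^2\big|\le K|w-1|^3,\qquad w\ge0,$$
to $w=\mathbb P(\theta_0=i\mid x_k)/\nu_i$. Then use (4.5) and $Eu_ku_k'=\Sigma_0+O(h)$. □

**Corollary 1** *Assume (A1)–(A4). Let $\rho$ be the norm of $R$ on the centered functions in $L^2(\nu)$. Then $\rho<1$, and*
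$$I(x_0;\theta_0)=\frac\mu2\operatorname{tr}(\Sigma_0^{-1}C)+O(\mu^{3/2})\le\frac{\rho^2}{1-\rho^2}\,\mu|\operatorname{tr}A|+O(\mu^{3/2}).$$
*If $Q=0$ and $m_0\ge2$, the constant is attained by (1.2) for suitable levels.*

*Proof* The operator $R$ is the adjoint of $P^\varepsilon$. Equality $\|P^\varepsilon\phi\|=\|\phi\|$ forces $\phi$ to be constant on the successors of each state, so $\rho<1$. From $\chi=R(\chi+b)$ and (2.2), we get $C\le\rho^2(\Sigma+C)$ as quadratic forms. By (2.3), $\operatorname{tr}(\Sigma_0^{-1}\Sigma)=2|\operatorname{tr}A|$. These two facts give the inequality.

For equality, take $a=\phi-R\phi$, where $\phi\neq0$ is centered and $\|R\phi\|=\rho\|\phi\|$. Then $\chi=R\phi$, $C=\rho^2\|\phi\|^2$ and $\Sigma=(1-\rho^2)\|\phi\|^2$. □

## 5 Polyak's iterate averaging

Averaging improves estimates of the mean root [13], and [17] considers windows of width $O(1/\mu)$. For fixed $\tau>0$, we use the recursive average with window $\tau/\mu$,
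$$X_n=X_{n-1}+\frac\mu\tau(x_n-X_{n-1}).$$
At order $\mu$, this average alone says nothing about the current regime. It nevertheless adds to what the iterate says.

**Theorem 4** *Assume (A1)–(A4), and suppose that $\Sigma$ is positive definite at $\varepsilon=0$. In steady state,*
$$I(X_0;\theta_0)=O(\mu^2),\qquad I(x_0,X_0;\theta_0)=I(x_0;\theta_0)+\frac\mu\tau\operatorname{tr}(\Sigma^{-1}C)+O(\mu^{3/2}).$$

*Proof* The pair $\mathbf x_n=(x_n,X_{n-1})$ satisfies a recursion of the form (1.1), and it is in bijection with $(x_n,X_n)$. It satisfies (A2). It also satisfies (A3), with Liapunov function $V(y)+\delta|Y|^2$ for small $\delta>0$. For the pair, $\chi$ and $D_n$ are replaced by $(\chi,0)$ and $(D_n,0)$.

Put $G=(\mathrm{Id}-\tau A)^{-1}$. The solution $S$ of (2.3) for the pair has blocks
$$S_{11}=\Sigma_0,\qquad S_{12}=G\Sigma_0,\qquad S_{22}=\tfrac12(S_{12}+S_{21})=G\big(\Sigma_0+\tfrac\tau2\Sigma\big)G' .$$
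Because $S_{21}=2S_{22}-S_{12}$, we have $S_{12}S_{22}^{-1}S_{21}=S_{21}S_{22}^{-1}S_{12}$. The Schur complement of $S_{22}$ is therefore
$$\Sigma_0-\Sigma_0\big(\Sigma_0+\tfrac\tau2\Sigma\big)^{-1}\Sigma_0=\big(\Sigma_0^{-1}+\tfrac2\tau\Sigma^{-1}\big)^{-1}>0 .$$
So (A4) holds for the pair, and Corollary 1 gives the second formula.

Let $W_n$ be the first block of $S^{-1}(\mathbf x_n-(x_*,x_*))/h$. Theorem 2 and Lemma 4, applied to the pair, give
$$E[f_*(Z_0)\mid\mathbf x_0]=hE[f_*\chi']\,W_0+O_*(h^2),$$
$$E[f_*(Z_0)\mid\mathbf x_1]=hE[f_*(f_*+\chi)']\,W_1+O_*(h^2).$$
The average $X_0$ is a function of $\mathbf x_0$, and also of $\mathbf x_1$. Condition both lines on $X_0$ and subtract. Since $W_1=W_0+O_*(h)$, we find
$$E[f_*f_*']\,E[W_0\mid X_0]=O_*(h).$$
The matrix $E[f_*f_*']$ is uniformly invertible because $\Sigma$ is. Thus $E[W_0\mid X_0]=O_*(h)$. Now (4.1) gives $\mathbb P(\theta_0=i\mid X_0)=\nu_i+O_*(\mu)$, and hence $I(X_0;\theta_0)=O(\mu^2)$. □

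## 6 Example and discussion

### 6.1 A two-time-scale LMS algorithm

Let $y_n=\varphi_n'a_{\theta_n}+e_n$ and $x_{n+1}=x_n+\mu\varphi_n(y_n-\varphi_n'x_n)$. Suppose that $(\varphi_n,e_n)$ is bounded, i.i.d. and independent of the chain, with $E\varphi_ne_n=0$ and $E\varphi_n\varphi_n'>0$. Then (A2) and (A3) hold, with $x_*=\sum_i\nu_ia_i$ and $A=-E\varphi_n\varphi_n'$.

For a concrete case, take $\varphi_n=1$, noise variance $\sigma^2$, and a symmetric chain with levels $\pm1$ and lag-one correlation $\varrho\in(-1,1)$. Then $\Sigma=\sigma^2+(1+\varrho)/(1-\varrho)$, and Theorem 3 gives
$$I(x_k;\theta_0)=\frac{\mu\,e^{-2\mu k^+}}{\Sigma}\Big(\sum_{l<k}\varrho^{|l|}\Big)^2+O(\mu^{3/2}),$$
$$E[a_{\theta_0}\mid x_0]=\frac{2\varrho\,x_0}{1+\varrho+\sigma^2(1-\varrho)}+O_*(\mu).$$
The covariance stated in [17, Sect. 6.1] has no contribution from the chain, and it vanishes when $e_n=0$. Lemma 1 shows that this contribution must be kept. We have used no result of [17].

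When $\varrho=\sigma=0$, the law of $x_0/\mu$ is the Bernoulli convolution $\mathsf b_\mu$. This is the law of $\sum_{k\ge0}(1-\mu)^k\eta_k$, where the $\eta_k$ are independent fair signs.

**Corollary 2** *For every $N$, $\dim_H\mathsf b_\mu\ge1-K_N\mu^N$ for all sufficiently small $\mu$.*

*Proof* By Feng and Hu [6], the dimension equals the projection entropy divided by $-\log(1-\mu)$. For independent signs, the projection entropy is the mutual information between the sum and its first sign. Thus the dimension is $J/\Lambda$, and Theorem 2 applies. □

The best earlier bound of this kind known to us is $1-K\mu$, due to Kleptsyn, Pollicott and Vytnova [9, Theorem 1.8].

### 6.2 Discussion and extensions

The examples in Theorem 1(iii) have a degenerate limit covariance. One may ask whether $\Sigma_0>0$ alone forces the information to vanish. A positive answer would imply that all Bernoulli convolutions with parameter near $1$ are absolutely continuous. To our knowledge that problem is open; see [8] for recent progress.

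**Proposition 1** *Let $\eta_n$ be independent fair signs and $\theta_n=(\eta_{n-1},\eta_n)$. Use (1.2) with $a_{\theta_n}=\eta_{n-1}+\beta\eta_n$, where $\beta>0$. Then (A1)–(A3) hold with $Q=0$, and $\Sigma_0>0$, but $P$ is not linked. If $I(x_0;\theta_0)\to0$ as $\mu\to0$ for a set of $\beta$ of positive Lebesgue measure, then $\mathsf b_\mu$ is absolutely continuous for all sufficiently small $\mu$.*

*Proof* We have $\Sigma=(1+\beta)^2$. The chain is not linked, because $\theta_n$ determines the first coordinate of $\theta_{n+1}$. Direct summation shows that $x_0$ is a positive multiple of $Y+\delta\eta_{-1}$. Here $\delta=\beta/(1+\beta(1-\mu))$, and $Y$ has law $\mathsf b_\mu$ and is independent of $\eta_{-1}$.

Each $\mathsf b_\mu$ is either absolutely continuous or singular [7]. Suppose that it is singular along a sequence $\mu_k\to0$. For each $k$, choose a Lebesgue null set $\mathcal N$ carrying $Y$. By Fubini's theorem, $\mathbb P(Y+2\delta\in\mathcal N)=0$ for almost every $\delta$. For such $\delta$, the laws of $Y+\delta$ and $Y-\delta$ are mutually singular, so $x_0$ determines $\eta_{-1}$. Thus, for almost every $\beta$, $I(x_0;\theta_0)\ge\log2$ along the whole sequence. This contradicts the hypothesis. □

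Our results concern one steady-state iterate, possibly together with its running average. Two successive iterates of (1.2) reveal the current level exactly, and the example in Sect. 1.1 shows that stationarity cannot simply be dropped.

We have also assumed i.i.d. noise, whereas [17] allows mixing noise. Finite-state Markov noise can be absorbed into $\theta_n$, provided the enlarged chain satisfies our assumptions. General dependent noise, and nonsmooth updates such as sign algorithms, are not covered.
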